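# On the Limits of Support Recovery with Dimension-Free Iterations and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hard thresholding pursuit (HTP) looks for the support of an $s$-sparse signal by scanning the $d$ columns of a design matrix a few times while holding a few of them. We ask which assumptions allow *any* algorithm to succeed with a number of passes $T$ and a memory of $B$ columns, both independent of $d$.

For every assumption that constrains a bounded number of columns at a time, we prove a dichotomy. Either one fixed algorithm returns a dimension-free list containing the support whenever the assumption holds with a fixed margin, or every algorithm needs $TB=\Omega(d/(s^2\log d))$.

We then locate the boundary for the assumptions used to analyze HTP: restricted strong convexity at level $k+s$ and restricted smoothness at level $2k$, where $k\ge s\ge2$. It lies exactly at condition number $\kappa=1+(3+2\sqrt2)k/s$. Below this value, for a convex proxy function and under a minimum-magnitude condition, a branching version of HTP recovers the support in $\mathcal O(s)$ passes with $2^{\mathcal O(s)}$ gradient evaluations. The constants depend on $\kappa$ and on its distance to the threshold. For $k=s$ the threshold is $\delta_{2s}=(7+4\sqrt2)/17\approx0.7445$, beyond the sharp limit $1/\sqrt2$ of $\ell_1$ minimization, and just below it the exponential dependence on $s$ is unavoidable. Our lower bounds are unconditional and concern worst-case designs.

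## 1. Introduction

A central question in sparse recovery is what must be assumed about the design. The classical answer is the restricted isometry property (RIP). Sparse solutions are unique when $\delta_{2s}<1$, and $\ell_1$ minimization finds them when $\delta_{2s}<1/\sqrt2$ (Cai & Zhang, 2014). The latter constant cannot be improved for that method (Davies & Gribonval, 2009), but this says nothing about other methods.

Greedy methods are attractive because they handle few columns at once. Given a function $F$, hard thresholding pursuit (Foucart, 2011) repeats

$$
\begin{aligned}
&\text{(HTP1)}\quad b^{t+1}=x^t-\eta\nabla F(x^t),\\
&\text{(HTP2)}\quad S^{t+1}=\operatorname{supp}(b^{t+1},k),\\
&\text{(HTP3)}\quad x^{t+1}=\arg\min\{F(x):\operatorname{supp}(x)\subset S^{t+1}\}.
\end{aligned}
$$

Each iteration scans the design once and keeps $k$ columns. Under the RIP, $\mathcal O(s)$ iterations identify the support, whatever the dimension and the dynamic range of the signal (Bouchot et al., 2016).

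Shen & Li (2017) asked whether such a guarantee needs the RIP or a relaxed sparsity $k\gg s$. They treated $F$ as a proxy that the user may choose, and obtained a dimension-free iteration bound for $k=s$ and every condition number $\kappa$. That bound allows HTP to stop early at a wrong support. They excluded this outcome when $\kappa<1.25$, or when $k$ is of order $\kappa^2s$.

Could a better proxy, or a different algorithm altogether, remove early termination for every $\kappa$? If not, where is the limit? And is there a general rule that tells which assumptions make dimension-free support recovery possible?

### 1.1. Contribution

We answer these questions for all algorithms that scan the columns with limited memory, with no restriction on their computation.

First, we identify a single obstruction, which we call *camouflage*. Some true columns are surrounded by decoys and can be recognized only through their relation to one another. We give a screening algorithm whose every failure exhibits this obstruction. The failure can then be turned into a family of locally similar designs on which all small-memory algorithms fail. This yields a dichotomy for all local assumptions.

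Second, we compute the boundary for the assumptions of Shen & Li (2017). It is

$$
\kappa^\star=1+(3+2\sqrt2)\,\frac ks. \tag{1}
$$

In particular, when $k=s$, early termination can be avoided if $\kappa<4+2\sqrt2$. From that value on, no choice of proxy or algorithm gives dimension-free recovery.

Third, we show that the cost of our algorithm is of the right kind. Small-memory algorithms need order $s$ passes, and for $k=s$ they need resources exponential in $s$ just below the threshold.

### 1.2. Notation

The design $A\in\mathbb R^{N\times d}$ has columns $a_1,\dots,a_d$, and $y$ is the response. The target $\bar x$ has support $S$ with $|S|=s$, and $\bar x_{\min}$ is its smallest nonzero magnitude. Columns indexed by $S$ are *true* and the others are *null*.

We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. The set $\operatorname{supp}(v,\ell)$ consists of $\ell$ indices of largest magnitude, and $v_\Omega$ is $v$ with the entries outside $\Omega$ set to zero. The vector $\nabla_sF(x)$ keeps the $s$ largest entries of the gradient. The projections onto a subspace $\Phi$ and onto its orthogonal complement are $P_\Phi$ and $P_\Phi^\perp$. The letter $c$ denotes positive absolute constants.

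### 1.3. Roadmap

Section 2 defines the model and states two tools. Section 3 presents the algorithms and the main results, and Section 4 specializes them to Gaussian designs. Section 5 outlines the arguments and Section 6 concludes. Complete proofs are in the appendix.

## 2. Problem Setup and Preliminary Results

Let $F:\mathbb R^d\to\mathbb R$ be convex and differentiable, and put

$$\mathcal D(x,x')=F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle .$$

For an integer $k\ge s$ and constants $0<m\le M$, restricted strong convexity and restricted smoothness read:

- (A1) $\mathcal D(x,x')\ge\frac m2\|x-x'\|^2$ whenever $\|x-x'\|_0\le k+s$;
- (A2) $\mathcal D(x,x')\le\frac M2\|x-x'\|^2$ whenever $\|x-x'\|_0\le 2k$.

We set $\kappa=M/m$. For least squares, $F(x)=\frac12\|y-Ax\|^2$, the case $k=s$ says that a multiple of $A$ has $\delta_{2s}\le(\kappa-1)/(\kappa+1)$.

**Definition 1.** A *scanning algorithm* with $T$ passes and memory $B$ has permanent access to $y$ and to a read-only source of randomness. It reads $a_1,\dots,a_d$ in order, $T$ times. Between two reads it holds at most $B$ columns, stored exactly, and $B\lceil\log_2d\rceil$ further bits. It outputs a list of at most $B$ indices, and it *finds the support* if the list contains $S$ with probability at least $2/3$.

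HTP started from zero is a scanning algorithm with $B=\mathcal O(k)$ and one pass per iteration. This holds for any step sizes and any differentiable proxy $f(Ax,y)+f_0(x)$, where $f$ and $f_0$ do not depend on $A$.

Next we formalize assumptions that involve a bounded number of columns at a time. An *instance* is a triple $(y,A,\bar x)$. No relation between $y$ and $A\bar x$ is presupposed.

**Definition 2.** A *view of order $K$* of an instance consists of $y$, the true columns $b_1,\dots,b_s$ in some order with their coefficients, and $K$ distinct null columns $c_1,\dots,c_K$. Let $V=\operatorname{span}(y,b_1,\dots,b_s)$. A second view, written with primes, is *$\epsilon$-close* to the first if it has the same coefficients and some linear isometry $\iota:V\to V'$ satisfies $\iota y=y'$, $\iota b_i=b_i'$ and

$$
|\langle c_p,c_q\rangle-\langle c'_p,c'_q\rangle|\le\epsilon,\qquad
|\langle c_p,v\rangle-\langle c'_p,\iota v\rangle|\le\epsilon\|v\|
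$$

for all $p,q\in[K]$ and $v\in V$.

A *local condition* of order $K$ is a set of views of that order. An instance *satisfies* it if all its views belong to the set. It does so *with margin $\epsilon$* if all views $\epsilon$-close to its views belong to the set.

Examples include the RIP of order $K$, bounds on coherence, and the irrepresentable condition. For least squares, (A1), (A2) and lower bounds on $\bar x_{\min}$ in terms of $\|\nabla_sF(\bar x)\|$ are local too. A slack of $K\epsilon$ in sparse eigenvalues of order $K$ provides margin $\epsilon$.

Our dimension-dependent lower bounds share one template. Fix a nonempty set $\mathcal H\subset[s]$, integers $n$ and $d\ge n+2s$, a response $y$, vectors $a_{i,e}$ for $i\in\mathcal H$ and $e\in[n]$, and a sequence of $d$ *public* vectors. Choose a label $e^*\in[n]$ and sets $X_i\subset[n]$ that all contain $e^*$ and are otherwise pairwise disjoint. The resulting *planted matrix* lists the vectors $a_{i,e}$ with $e\in X_i$ in lexicographic order. It is filled up to $d$ columns with the first public vectors, of which at least $s$ are used.

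**Proposition 1.** *Suppose that, for every choice of $e^*$ and $(X_i)$, a scanning algorithm lists the columns $a_{i,e^*}$, $i\in\mathcal H$, with probability at least $2/3$. Then $TB\ge c\,n/(s^2\log d)$.*

The sharp constant comes from the following inequality. Put

$$
\nu=(\sqrt2-1)\sqrt{(\kappa-1)s/k},
$$

so that $\nu<1$ exactly when $\kappa<\kappa^\star$.

**Lemma 2.** *Assume (A1) and (A2). For every $s$-sparse $p$ and all $x,z\in\mathbb R^d$,*

$$
\|p\|\le\frac{\nu}{\sqrt s}\|z\|_1+\sqrt{2\kappa}\,\|z\|+\sqrt{\frac{8\kappa}{m}\,\mathcal D(x-p+z,\,x)} .
$$

**Remark.** When $\nu<1$, a sparse vector cannot be imitated by a very flat vector of the same $\ell_1$ norm. This asks less than the null space property, which must also exclude moderately flat imitations.

## 3. Main Results

We begin with general local conditions. Fix $s$, $K$ and $\epsilon\in(0,1)$, and suppose that all columns have norm at most one. Put

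$$
\xi=\frac{\epsilon^2}{16(s+K)},\qquad L=\lceil1/\xi\rceil,\qquad T_0=s+\lceil s/\xi^2\rceil .
$$

**Screening algorithm.** The algorithm grows a tree of subspaces with root $\operatorname{span}(y)$. It processes one level in each of $T_0$ passes.

1. At a node $\Phi$, sort the columns into cells according to $(P_\Phi a,\|a\|^2)$. Within a cell, each of the two components varies by at most $\xi$.
2. Keep one bin per cell. A scanned column $a$ enters its bin if the bin has fewer than $L$ members and $|\langle P_\Phi^\perp a,P_\Phi^\perp a'\rangle|\le\xi$ for every member $a'$.
3. For each stored column $a$, create the child $\Phi+\operatorname{span}(a)$.

The output is the list of all stored columns.

**Theorem 3.** *The screening algorithm makes $\mathcal O(s(s+K)^2/\epsilon^4)$ passes with memory $\exp(\operatorname{poly}(s,K,1/\epsilon))$. Suppose that its list misses a true column of some instance with column norms at most one. Then, for every $d'\ge4(s+K)$, there is a family of instances with $d'$ columns and $\mathcal O_{s,K,\epsilon}(\log d')$ rows such that:*

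1. *each of their views of order $K$ is $\epsilon$-close to a view of the given instance;*
2. *every scanning algorithm that finds the support on all of them has $TB\ge c\,d'/(s^2\log d')$.*

If the given instance satisfies a local condition with margin $\epsilon$, then the whole family satisfies it. This gives the dichotomy.

**Corollary 4.** *For every local condition of order $K$ and every $\epsilon\in(0,1)$, at least one of the following holds.*

1. *The screening algorithm finds the support of every instance that has column norms at most one and satisfies the condition with margin $\epsilon$.*
2. *For all $d\ge4(s+K)$, finding the support of every $d$-column instance that satisfies the condition requires $TB\ge c\,d/(s^2\log d)$.*

The screening algorithm is not told the condition. Up to the margin, it works under every local assumption that permits $TB=o(d/\log d)$.

We turn to (A1) and (A2), where we can locate the boundary and use a much smaller tree. Suppose that $\kappa<\kappa^\star$ and set

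$$
\alpha=\Big(\frac{1-\nu}{14\kappa}\Big)^2,\qquad \ell=s\lceil1/\alpha\rceil,\qquad \tau=\lceil\alpha^{-2}\rceil,\qquad h=\lceil\alpha^{-2}\log(16\kappa)\rceil .
$$

**Branching HTP.** For a set $J$ with $|J|\le s$, let $x(J)$ minimize $F$ over the vectors supported on $J$. Consider the radii

$$
r=(1+\alpha)^i\,\frac{\|\nabla_sF(x(J))\|}{5M},\qquad 0\le i\le\lceil\log_{1+\alpha}(10\kappa)\rceil .
$$

For each radius, start from $z^0=0$ and perform, for $t=0,\dots,\tau-1$,

$$
\begin{aligned}
&\text{(B1)}\quad x^t=\arg\min\{F(x+z^t):\operatorname{supp}(x)\subset J\},\qquad g^t=\nabla F(x^t+z^t),\\
&\text{(B2)}\quad \Omega^t=\operatorname{supp}(g^t,\ell),\qquad v^t=-\tfrac{\sqrt s\,r}{\ell}\operatorname{sign}(g^t)_{\Omega^t},\\
&\text{(B3)}\quad z^{t+1}=(1-\alpha)z^t+\alpha v^t .
\end{aligned}
$$

The *children* of $J$ are the sets $J\cup I$ of size at most $s$, where $I\subset\Omega^t$ for some $r$ and $t$. If $d<\ell$, we instead take all supersets of $J$ of size at most $s$.

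The outer loop starts from $S^0=\emptyset$. Given $S^j$, it generates all subsets of $S^j$ and their descendants for $h$ generations. Among these sets, $S^{j+1}$ is one that minimizes $F(x(J))$.

**Theorem 5.** *Let $F$ be convex and satisfy (A1) and (A2) with $\kappa<\kappa^\star$. Let $\bar x$ be any vector with $s$ nonzero entries such that*

$$
\bar x_{\min}\ge\frac{1}{\alpha m}\|\nabla_sF(\bar x)\| . \tag{2}
$$

*Then branching HTP has $S^j=S$ for all $j\ge s$. The first $s$ outer iterations use $2^{\mathcal O(s)}$ restricted minimizations and gradient evaluations. The gradients are taken at $\mathcal O(s)$-sparse points, in $\mathcal O(s)$ parallel rounds. For least squares, this is a scanning algorithm with $T=\mathcal O(s)$ and $B=2^{\mathcal O(s)}$. The hidden constants depend only on $\kappa$ and $\nu$.*

The next theorem shows that the condition on $\kappa$ is exact.

**Theorem 6.** *Let $k\ge s\ge2$ and $d\ge4s$. There is a family of noiseless least-squares instances, with $\bar x\in\{0,1\}^d$, that satisfy (A1) and (A2) with $\kappa=\kappa^\star$. Every scanning algorithm that finds the support on all of them has*

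$$
TB\ge\frac{c\,d}{s^2\log d}.
$$

*If $\kappa=(1+\epsilon)\kappa^\star$ is allowed for some $\epsilon\in(0,1)$, then $\mathcal O(\epsilon^{-2}k\log d)$ rows suffice.*

These instances have a unique $s$-sparse solution and meet (2) trivially. Even so, HTP with any proxy of the form given after Definition 1 needs $\Omega(d/(ks^2\log d))$ iterations on some of them, if it succeeds at all.

**Iteration complexity.** Neither cost in Theorem 5 is an artifact of the algorithm.

**Theorem 7.** *There is an absolute constant $\kappa_1<4+2\sqrt2$ with the following property. Let $k=s$ be sufficiently large and let $d\ge4s$. Every scanning algorithm that finds the support of all noiseless least-squares instances with $\kappa\le\kappa_1$ has*

$$
TB\ge\frac{c\,\min\{d,\,2^{cs}\}}{s^2\log d}.
$$

**Proposition 8.** *Let $k\ge s\ge2$ and $\kappa_0>1$. Suppose that a scanning algorithm with $B\le c\,d/(s^3\log d)$ finds the support of all noiseless least-squares instances with $\kappa\le\kappa_0$. Then $T\ge(s-1)/2$.*

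**Conditions.** Condition (2) has the usual form and does not ask $\bar x$ to minimize $F$. Formula (1) can also be read as the exact price of a large condition number. Dimension-free recovery is possible precisely when (A1) and (A2) are assumed at a level $k\ge s$ with $k>(3-2\sqrt2)(\kappa-1)s$.

**Comparison to prior work.** Table 1 lists guarantees for $k=s$. The constant $1/\sqrt2$ is also sharp for the Lasso (Zhang, 2026). Theorem 5 passes it with a number of gradient evaluations independent of $d$, whereas exhaustive search examines $\binom ds$ supports.

*Table 1. Recovery guarantees without sparsity relaxation.*

| Result | Range of $\kappa$ | Cost or caveat | Range proved optimal for |
|---|---|---|---|
| Yuan et al. (2016, Theorem 1) | $<1.14$ | $\bar x$ must be the sparse minimizer | – |
| Shen & Li (2017, Theorem 6) | any | may stop at a wrong support | – |
| Shen & Li (2017, Theorem 7) | $<1.25$ | $\mathcal O(s)$ iterations | – |
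| Cai & Zhang (2014) | $<3+2\sqrt2$ | convex program on all columns | $\ell_1$ minimization |
| Theorems 5 and 6 | $<4+2\sqrt2$ | $\mathcal O(s)$ passes, memory $2^{\mathcal O(s)}$ | all dimension-free scanning algorithms |

For large $\kappa$, Jain et al. (2014) use $k=\mathcal O(\kappa^2s)$, and Axiotis & Sviridenko (2021) reduce this to $\mathcal O(\kappa s)$. Under a version of the Small-Set Expansion Hypothesis, Lin et al. (2026) show that no polynomial-time algorithm for sparse least squares achieves output sparsity with a smaller power of $\kappa$. Our barrier limits memory rather than time. It needs no hypothesis and has the exact constant.

The memory lower bounds of Dagan & Shamir (2018) and Garg et al. (2026) treat statistical problems in which samples are streamed. Elenberg et al. (2017) stream features, for weakly submodular maximization in one pass.

**Weakness.** Both algorithms have very large constants. The memory bound of Theorem 5 is smaller than $d$ only when $s$ is at most a small multiple of $\log d$. The interval $[\kappa_1,4+2\sqrt2)$ that we obtain in Theorem 7 is narrow. Finally, our lower bounds say nothing about algorithms that store the whole design.

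## 4. Statistical Results

Suppose that the rows of $A$ are independent $\mathcal N(0,\Sigma)$ vectors with unknown $\Sigma$. Let $y=A\bar x+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2I)$. Assume that $v^\top\Sigma v\ge m\|v\|^2$ for $(k+s)$-sparse $v$ and $v^\top\Sigma v\le M\|v\|^2$ for $2k$-sparse $v$. The same threshold now applies to the population covariance.

**Corollary 9.** *Let $k\ge s\ge2$ and $d\ge4s$.*

1. *Suppose that $M/m<\kappa^\star$. There is a constant $C$, depending only on $M/m$ and $k/s$, such that branching HTP recovers $S$ with probability at least $1-2/d$ whenever $N\ge Ck\log d$ and $\bar x_{\min}\ge C\sigma\sqrt{s\log d/(mN)}$.*
2. *Suppose that $M/m\ge\kappa^\star$. For every $N$ and every $\sigma\ge0$, a scanning algorithm that finds the support for all such $\Sigma$ and all binary $s$-sparse $\bar x$ has $TB\ge c\,d/(s^2\log d)$. Here the probability of success is also taken over the data.*

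Thus additional samples never overcome the barrier. The second statement also holds for logistic regression with these designs, since its labels depend on $A$ only through $A\bar x$.

## 5. Proof Sketch

**Camouflage.** Let $\Phi$ be a subspace containing $y$. Rotating the components of all true columns outside $\Phi$ by one common rotation preserves their geometry and leaves $y$ unchanged. Rotating a single true column produces a decoy that looks equally plausible on its own. Finding the true columns then means finding those that share a rotation, which is an instance of multiparty set disjointness.

The screening algorithm fails only for this reason. If it rejects a true column, then either a stored column reveals a new component of the true one, or the bin is full of decoys. The first event can occur only boundedly often. This is a Hilbert-space version of the sunflower argument (Erdős & Rado, 1960) used in streaming kernelization (Fafianie & Kratsch, 2014). Turning the failure of one algorithm into hardness for all is in the spirit of the dichotomy of Chou et al. (2024) for constraint satisfaction.

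**The constant.** To prove Lemma 2, we sparsify $z$ by Maurey's sampling method (Pisier, 1981). We do so twice, with $k$ samples for (A1) and $2k$ samples for (A2), and eliminate the unknown sampling variance between the two inequalities. Averaging over sparse representations also underlies the analysis of Cai & Zhang (2014). The extremal design consists of a regular simplex, orthogonal decoys and a common factor. Its simplex plays a role similar to the negative spike of Kelner et al. (2024).

**The algorithm.** Steps (B1)–(B3) are a Frank–Wolfe iteration over flat vectors (Frank & Wolfe, 1956; Shalev-Shwartz et al., 2010). If the selected indices kept avoiding the missing part of the signal, the iteration would build a flat imitation of that part, contrary to Lemma 2. Hence each outer iteration halves the missing norm. The count of $s$ iterations follows by grouping magnitudes, as in Radzik (1992), Zhang (2011) and Bouchot et al. (2016).

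**The exponential cost.** For Theorem 7 we move a small part of the signal onto public columns. The label shared by the hidden columns determines which of these public columns are used. There are $2^{\Omega(s)}$ nearly orthogonal choices, and this change strictly lowers the condition number.

## 6. Conclusion and Future Work

Under local assumptions, and up to a margin, support recovery by scanning is either dimension-free or nearly linear in the dimension. For restricted strong convexity and smoothness, the change happens at $\kappa=1+(3+2\sqrt2)k/s$.

We have not determined the largest $\kappa$ for which passes and memory polynomial in $s$ suffice. For $k=s$, Theorem 7 shows that it is strictly smaller than $4+2\sqrt2$. It would also be interesting to treat conditions that are not local, such as restricted eigenvalues over cones.

## Appendix A. Technical Lemmas

We use three published results.

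**Disjointness** (Gronemeier, 2009; Jayram, 2009). Each of $q\ge2$ players holds a subset of $[n]$. Either the sets are pairwise disjoint, or they share one element and are otherwise pairwise disjoint. A randomized blackboard protocol that distinguishes the two cases with probability at least $2/3$ communicates $\Omega(n/q)$ bits.

**Pointer chasing** (Yehudayoff, 2020). Two players each hold a map $[n]\to[n]$. Starting from $1$, the maps are applied alternately, $q$ times in total. A randomized protocol with fewer than $q$ messages that finds the resulting element with probability at least $2/3$ communicates at least $cn/q-\mathcal O(q\log n)$ bits.

**Gaussian embeddings** (Vershynin, 2010, Corollary 5.35). With probability at least $1-2e^{-u^2/2}$, the singular values of a standard Gaussian $N\times q$ matrix, $q\le N$, lie within $\sqrt q+u$ of $\sqrt N$.

Let $\|\cdot\|_*$ be the norm whose unit ball is the convex hull of the $s$-sparse unit vectors. Its dual norm $\|g\|_{(s)}$ is the Euclidean norm of the $s$ largest entries of $g$.

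**Lemma 10.** *Assume (A1) and (A2), and fix $x,x'$. There is a matrix $G$ with $\mathcal D(x,x')=\frac12\|G(x-x')\|^2$ such that $\|Gv\|^2\ge m\|v\|^2$ for $(k+s)$-sparse $v$ and $\|Gv\|^2\le M\|v\|^2$ for $2k$-sparse $v$. Moreover,*

$$
\|Gv\|\le\sqrt M\|v\|_*\ \text{ for all }v,\qquad
\|\nabla F(x)-\nabla F(x')\|_{(s)}^2\le2M\,\mathcal D(x,x').
$$

*Proof.* If $F$ is smooth, let $G$ be the square root of $2\int_0^1(1-u)\nabla^2F(x'+u(x-x'))\,du$.

In general, convolve $F$ with a smooth probability density of small compact support. This preserves convexity, (A1) and (A2). The resulting matrices $G$ have columns of norm at most $\sqrt M$, so a subsequence converges as the support shrinks. A differentiable convex function is continuously differentiable, so the divergences converge to $\mathcal D(x,x')$.

The first displayed bound is the triangle inequality. For the second, put $g=\nabla F(x)-\nabla F(x')$ and $\Omega=\operatorname{supp}(g,s)$. Convexity and (A2) give

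$$0\le\mathcal D(x-g_\Omega/M,\,x')\le\mathcal D(x,x')-\|g_\Omega\|^2/(2M). \qquad\blacksquare$$

### Proof of Proposition 1

Consider disjointness with one player for each $i\in\mathcal H$ and one additional player. Player $i$ supplies the columns $a_{i,e}$ with $e\in X_i$. The additional player supplies the public columns.

The players simulate the algorithm using shared randomness. After supplying their columns, they write the memory and the current position on the blackboard. Every stored column is one of at most $(s+1)d$ vectors known to all, so a message has $\mathcal O(B\log d)$ bits.

At the end, the output list is announced. The first player writes the labels $e$ of their own listed columns, and the others report which of these labels they hold. If a common element exists, it is found with probability at least $2/3$. If the sets are disjoint, none is found, whatever the algorithm does within its resource bounds. The protocol uses $\mathcal O(sTB\log d)$ bits, and this must be $\Omega(n/s)$. ∎

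### Proof of Lemma 2

Take $G$ from Lemma 10 for the pair $(x-p+z,x)$. Put $g=G(p-z)$, so that $\|g\|^2=2\mathcal D(x-p+z,x)$.

Let $\zeta$ be the random vector with the single nonzero entry $\|z\|_1\operatorname{sign}(z_j)$ in position $j$, where $j$ has probability $|z_j|/\|z\|_1$. If $z=0$, take $\zeta=0$. Then $\mathbb E\zeta=z$. Define

$$W=\mathbb E\|G(\zeta-z)\|^2,\qquad W_0=\mathbb E\|\zeta-z\|^2\le\|z\|_1^2 .$$

Let $\zeta_q$ be the average of $q$ independent copies of $\zeta$, and let $\theta=\sqrt2-1$. The vector $p-\theta\zeta_k$ is $(k+s)$-sparse and $\zeta_{2k}$ is $2k$-sparse. Taking expectations in the restricted bounds gives

$$
\begin{aligned}
\|G(p-\theta z)\|^2+\theta^2W/k&\ge m\big(\|p-\theta z\|^2+\theta^2W_0/k\big),\\
\|Gz\|^2+W/(2k)&\le M\big(\|z\|^2+W_0/(2k)\big).
\end{aligned}
$$

Subtracting $2\theta^2$ times the second inequality from the first eliminates $W$:

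$$
m\|p-\theta z\|^2\le\frac{\theta^2(M-m)}k\|z\|_1^2+2\theta^2M\|z\|^2+\Big(\|G(p-\theta z)\|^2-2\theta^2\|Gz\|^2\Big).
$$

Since $(1-\theta)^2=2\theta^2$ and $Gz=Gp-g$, the last bracket equals

$$2(1-\theta)\langle g,Gp\rangle-(1-2\theta)\|g\|^2\le2\sqrt M\,\|g\|\,\|p\|.$$

Dividing by $m$, we obtain

$$
\|p\|^2\le\Big(2\theta\|z\|+2\sqrt{\kappa/m}\,\|g\|\Big)\|p\|+\frac{\nu^2}{s}\|z\|_1^2+2\theta^2\kappa\|z\|^2 .
$$

For nonnegative numbers, $u^2\le au+b$ implies $u\le a+\sqrt b$. The lemma follows because $(2+\sqrt2)\theta=\sqrt2$. ∎

## Appendix B. Proof of Theorem 3

**Resources.** Every node has dimension at most $T_0+1$. By the usual volume bound, $(5/\xi)^{T_0+2}$ cells per node suffice. The tree therefore has depth $T_0$ and at most $L(5/\xi)^{T_0+2}$ children per node, which gives the stated memory.

**Finding a camouflage.** We follow one path from the root, marking indices in $[s]$ along the way. At a node $\Phi$, take one of the following steps if some unmarked $i$ permits it.

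- (a) The true column $b_i$ is stored in its bin. Mark $i$ and move to $\Phi+\operatorname{span}(b_i)$.
- (b) The bin of the cell of $b_i$ has a member $a$ with $|\langle P_\Phi^\perp b_i,P_\Phi^\perp a\rangle|>\xi$. Move to $\Phi+\operatorname{span}(a)$.

There are at most $s$ steps of type (a). The quantity $\sum_i\|P_\Phi b_i\|^2$ never decreases, is at most $s$, and grows by more than $\xi^2$ in each step of type (b). The path thus stops after fewer than $T_0$ steps, at a node $\Phi$ that has been processed.

Let $\mathcal H$ be the set of unmarked indices. It is nonempty because the list misses a true column. We have $y\in\Phi$, and $b_i\in\Phi$ for $i\notin\mathcal H$. For $i\in\mathcal H$, neither step is available. Hence $b_i$ was rejected because its bin already had $L$ members.

**Selecting decoys.** Let $E_0=P_\Phi^\perp V$, which has dimension at most $s$. We claim that for any $i_1,\dots,i_K\in\mathcal H$ there are distinct null columns $c_1,\dots,c_K$, with $c_p$ in the bin of $b_{i_p}$, such that

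$$
\|P_{E_{p-1}}c_p\|\le\epsilon/2,\qquad\text{where } E_p=E_{p-1}+\operatorname{span}(P_\Phi^\perp c_p). \tag{3}
$$

Choose them in order. As $a$ ranges over a full bin, the Gram matrix of the vectors $P_\Phi^\perp a$ has norm at most $1+L\xi$. Since $E_{p-1}\subset\Phi^\perp$,

$$\sum_a\|P_{E_{p-1}}a\|^2\le(s+K)(1+L\xi).$$

Discard the true columns and those already chosen, at most $s+K\le L/2$ in all. One of the remaining columns has $\|P_{E_{p-1}}a\|^2\le4(s+K)\xi=\epsilon^2/4$. This proves the claim.

**The hard family.** Choose unit vectors $u_1,\dots,u_{2d'}$ in dimension $\mathcal O(\epsilon^{-2}\log d')$ whose pairwise inner products are at most $\epsilon/4$ in absolute value. Normalized random sign vectors have this property with positive probability. Define linear isometries on $V$ by

$$\iota_ev=(P_\Phi v,\ u_e\otimes P_\Phi^\perp v).$$

Their images lie in a common space of dimension at most $T_0+\mathcal O(s\epsilon^{-2}\log d')$.

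Apply the template of Section 2 with $n=d'-2s$, response $(y,0)$ and $a_{i,e}=\iota_eb_i$. The public vectors are $(b_i,0)$ for $i\notin\mathcal H$, followed by $\iota_eb_{i_0}$ for $e>n$ and one fixed $i_0\in\mathcal H$. The new signal puts the original coefficients on the columns $\iota_{e^*}b_i$, $i\in[s]$. Proposition 1 gives the second assertion of the theorem.

For the first assertion, note that $\iota_{e^*}$ maps the old response and true columns to the new ones. Any $K$ new null columns have the form $c'_p=\iota_{e_p}b_{i_p}$, with $i_p\in\mathcal H$ and distinct labels $e_p\ne e^*$. Choose $c_1,\dots,c_K$ as in (3).

Since $c_p$ and $b_{i_p}$ share a cell, the squared norms of $c_p$ and $c'_p$ differ by at most $\xi$. For $p\ne q$, splitting the inner products along $\Phi$ and its complement gives

$$|\langle c_p,c_q\rangle-\langle c'_p,c'_q\rangle|\le2\xi+\epsilon/2+\epsilon/4\le\epsilon .$$

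In the same way, for $v\in V$,

$$|\langle c_p,v\rangle-\langle c'_p,\iota_{e^*}v\rangle|\le(\xi+\epsilon/2+\epsilon/4)\|v\|\le\epsilon\|v\|. \qquad\blacksquare$$

## Appendix C. Proof of Theorem 5

Write $\omega=\|\nabla_sF(\bar x)\|$ and $R(J)=\|\bar x_{S\setminus J}\|$. Note that $\alpha\le1/196$.

**Lemma 11.** *Every $J\subsetneq S$ has a child $J'\subset S$ with $R(J')^2\le(1-\alpha^2)R(J)^2$.*

*Proof.* If $d<\ell$, take $J'=S$. Otherwise, put $U=S\setminus J$ and $R=R(J)$. By (2), $\omega\le\alpha mR$.

*Step 1: a priori bounds.* Run (B1)–(B3) with any radius $r\ge R$, and define $x^\tau$ by (B1) as well. Each $v^t$ is an average of $\ell/s$ vectors that are $s$-sparse and have norm at most $r$. Hence every $z\in\{v^t,z^t\}$ satisfies

$$\|z\|_*\le r,\qquad\|z\|_1\le\sqrt s\,r,\qquad\|z\|\le\sqrt\alpha\,r. \tag{4}$$

Put

$$p^t=\bar x-x^t,\qquad\Delta_t=F(x^t+z^t)-F(\bar x),\qquad D_t=\mathcal D(x^t+z^t,\bar x).$$

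The vector $p^t$ is supported on $S$, and $\|p^t\|\ge R$. Comparing $x^t$ with $\bar x_J$ and using Lemma 10 gives

$$\Delta_t\le2\omega r+2Mr^2\le3Mr^2 .$$

The definition of $\mathcal D$ and Lemma 10 also give

$$
D_t\le\Delta_t+\omega(r+\|p^t\|),\qquad \|p^t\|\le\sqrt{2D_t/m}+\sqrt\kappa\,r. \tag{5}
$$

Insert the second bound into the first and use $\omega\sqrt{2D_t/m}\le D_t/2+\omega^2/m$. This yields $D_t\le2(3+2\alpha+\alpha^2)Mr^2\le8Mr^2$. Consequently,

$$\|p^t\|\le5\sqrt\kappa\,r,\qquad\|g^t\|_{(s)}\le\omega+\sqrt{2MD_t}\le5Mr. \tag{6}$$

*Step 2: the radius.* The vector $g^0=\nabla F(x(J))$ does not depend on $r$. So (6) with $r=R$ gives $\|g^0\|_{(s)}\le5MR$. By (A1),

$$\langle\nabla F(\bar x)-g^0,p^0\rangle\ge m\|p^0\|^2,$$

and hence $\|g^0\|_{(s)}\ge mR-\omega\ge mR/2$. The grid of radii therefore contains some $r\in[R,(1+\alpha)R]$. Fix this radius.

*Step 3: progress.* Suppose that $\|\bar x_{U\cap\Omega^t}\|\le\alpha R$ for all $t<\tau$. Since $g^t$ vanishes on $J$, convexity gives

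$$\Delta_t\le\langle g^t,z^t-\bar x_U\rangle .$$

The set $\Omega^t$ contains the largest entries of $g^t$, and $\|\bar x_U\|_1\le\sqrt s\,r$. Together with (6), this gives

$$
\langle g^t,v^t\rangle\le\langle g^t,\bar x_{U\setminus\Omega^t}\rangle\le\langle g^t,\bar x_U\rangle+5\alpha Mr^2 .
$$

Compare $x^{t+1}$ with $x^t$, and apply Lemma 10 with $\|v^t-z^t\|_*\le2r$:

$$
\Delta_{t+1}\le\Delta_t+\alpha\langle g^t,v^t-z^t\rangle+2\alpha^2Mr^2\le(1-\alpha)\Delta_t+7\alpha^2Mr^2 .
$$

As $(1-\alpha)^\tau\le e^{-1/\alpha}\le\alpha$, we get $\Delta_\tau\le10\alpha Mr^2$. By (5) and (6), $D_\tau\le16\alpha Mr^2$. Lemma 2 and (4) now imply

$$
R\le\|p^\tau\|\le\big(\nu+13\kappa\sqrt\alpha\big)r\le\Big(1-\frac{1-\nu}{14}\Big)(1+\alpha)R<R,
$$

a contradiction. So $\|\bar x_{U\cap\Omega^t}\|>\alpha R$ for some $t<\tau$, and $J'=J\cup(U\cap\Omega^t)$ is the required child. ∎

**One outer iteration.** Start from the subset $S^j\cap S$ and apply Lemma 11 for $h$ generations, stopping if $S$ is reached. This produces a candidate $J^*\subset S$ with

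$$R^*:=R(J^*)\le R(S^j)/(4\sqrt\kappa).$$

By the selection rule, $F(x(S^{j+1}))\le F(\bar x_{J^*})$. Put $u=\|x(S^{j+1})-\bar x\|$. Since $k+s\ge2s$, assumptions (A1) and (A2) give

$$\tfrac m2u^2-\sqrt2\,\omega u\le\omega R^*+\tfrac M2R^{*2}.$$

It follows that

$$R(S^{j+1})\le u\le4\omega/m+\sqrt\kappa R^*\le\tfrac14\big(\bar x_{\min}+R(S^j)\big).$$

Each value of $R$ is either zero or at least $\bar x_{\min}$. In both cases, $R(S^{j+1})\le R(S^j)/2$.

**Counting iterations.** Let $q_1\ge\dots\ge q_s$ be the squared nonzero entries of $\bar x$. Put $Q_i=q_i+\dots+q_s$ and $Q_{s+1}=0$. A nonzero subset sum $q$ lies in $(Q_{i+1},Q_i]$ for some $i$. The subset must then contain an index at most $i$, so $q\ge q_i$, and hence $q\in(Q_i/2,Q_i]$.

The numbers $R(S^j)^2$ are subset sums that shrink by a factor of at least four per iteration. Each of these $s$ intervals contains at most one of them. Thus $R(S^j)=0$ for $j\ge s$, and $S^j=S$ because $|S^j|\le s$.

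**Resources.** A set has $2^{\mathcal O(s)}$ children, and $h$ and $\tau$ depend only on $\kappa$ and $\nu$. An outer iteration therefore visits $2^{\mathcal O(s)}$ sets in at most $h(\tau+1)$ rounds. Every query point has at most $s+\tau\ell$ nonzero entries.

For least squares, the residual at such a point is determined by $y$ and the stored columns. One p\
ass can maintain, for all current queries, the $\ell$ columns with the largest gradient entries. All other steps use stored columns only. ∎

## Appendix D. Proofs of the Lower Bounds

In the first two proofs, differently named unit vectors and coordinate spaces are mutually orthogonal. We use the constants

$$\gamma=1+1/\sqrt2,\qquad\mu=\sqrt2-1,\qquad\text{which satisfy }\ 1/\gamma+\mu=1 .$$

We also use the inequality $\frac\gamma s u^2\ge2u-\frac s\gamma$, valid for all real $u$.

### Proof of Theorem 6

Set $m=1$ and $\lambda=1+k/(\mu s)$, and let $M=\lambda+2\gamma k/s$. Then $M=\kappa^\star$, and $M-2\lambda=k/s-1\ge0$.

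For each label $e$, let $\psi_{1,e},\dots,\psi_{s,e}$ be the unit vertices of a regular simplex centered at zero. Different labels use orthogonal spaces. With a further unit vector $\phi$, define

$$a_{i,e}=\sqrt{\gamma/s}\,\phi+\sqrt\lambda\,\psi_{i,e},\qquad y=\sqrt{\gamma s}\,\phi .$$

Take $\mathcal H=[s]$, $n=d-2s$, and orthonormal public vectors orthogonal to all of the above. Every planted matrix satisfies $y=\sum_ia_{i,e^*}$. By Proposition 1, it remains to check (A1) and (A2). The public columns can be ignored for this purpose.

Let a test vector have coefficients $x\in\mathbb R^s$ on the true columns and $z$ on the other columns $a_{i,e}$. Let $X$ and $Z$ be the sums of their entries, and put $j=\|x\|_0$ and $j'=\|z\|_0$. The null columns have distinct labels, so the squared norm of the image is

$$
\mathcal Q=\frac\gamma s(X+Z)^2+\frac{\lambda s}{s-1}\Big(\|x\|^2-\frac{X^2}s\Big)+\lambda\|z\|^2 .
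$$

*Upper bound.* Let $j+j'\le2k$. Put $u=X^2/j$, or $u=0$ if $j=0$, so that $u\le\|x\|^2$. Cauchy–Schwarz gives $(X+Z)^2\le2k(u+\|z\|^2)$. Also,

$$\frac s{s-1}\Big(\|x\|^2-\frac{X^2}s\Big)=\frac s{s-1}(\|x\|^2-u)+\frac{s-j}{s-1}u\le2(\|x\|^2-u)+u .$$

Therefore

$$\mathcal Q\le2\lambda(\|x\|^2-u)+M(u+\|z\|^2)\le M(\|x\|^2+\|z\|^2).$$

*Lower bound.* Let $j+j'\le k+s$. The case $X=0$ is immediate, so scale to $X=s$. Then $\|x\|^2=s+\sum_i(x_i-1)^2$, and

$$
\begin{aligned}
\mathcal Q-\|x\|^2-\|z\|^2
&\ge s-\frac s\gamma+(\lambda-1)\sum_i(x_i-1)^2+(\lambda-1)\|z\|^2+2Z\\
&\ge\mu s+(\lambda-1)(s-j)-\frac{j'}{\lambda-1}.
\end{aligned}
$$

This is nonnegative because $j'\le k+(s-j)$, $k/(\lambda-1)=\mu s$ and $\lambda-1\ge1$.

Finally, multiply all vectors, including $y$, by one normalized Gaussian matrix with $\mathcal O(\epsilon^{-2}k\log d)$ rows. By a union bound, some realization preserves squared norms up to a factor $1\pm\epsilon/3$ on the span of any $2k$ of the at most $(s+1)d$ possible columns. This multiplies $\kappa$ by at most $1+\epsilon$. ∎

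### Proof of Theorem 7

**Construction.** Put $s_1=\lfloor s/250\rfloor$ and $s_2=s-s_1$, and let

$$\lambda=2\gamma=2+\sqrt2,\qquad\lambda'=3.88,\qquad\beta=\sqrt{6/7},\qquad\chi=1+\lambda'/22 .$$

Note that $\mu=1/(\lambda-1)$. Direct evaluation gives

$$
\lambda\beta^2+1.005\lambda'\le2\lambda,\qquad\beta^2\chi^2\le\mu(\lambda'-1),\qquad\beta^2\chi\ge1.008. \tag{7}
$$

Divide the coordinates of $\mathbb R^{23s_1}$ into $s_1$ groups of size $23$. A *pattern* is a vector with one entry $\beta$ in each group and all other entries equal to $-\beta/22$. Its squared norm is at most $0.9s_1$.

The inner product of two independent uniformly random patterns is a sum of $s_1$ independent centered terms, each bounded by one. Fix a small constant $\epsilon_0>0$, to be chosen below. By Hoeffding's inequality, there are $n=\min\{d-2s,\lfloor2^{cs}\rfloor\}$ patterns $\pi_e$ with

$$|\langle\pi_e,\pi_{e'}\rangle|\le\epsilon_0s_1\qquad(e\ne e').$$

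For each label $e$, take a separate copy of $\mathbb R^{s_2}$. Let $\psi_{i,e}$ be its $i$th basis vector minus the mean of its basis vectors. With $\mathcal H=[s_2]$, define

$$a_{i,e}=\sqrt{\gamma/s}\,\phi+\sqrt\lambda\,\psi_{i,e}-\frac{\sqrt{\lambda'}}{s_2}\,\pi_e .$$

The first $23s_1\le s$ public vectors are $\beta\sqrt{\gamma/s}\,\phi+\sqrt{\lambda'}f_l$, where $(f_l)$ is the basis of $\mathbb R^{23s_1}$. The remaining public vectors have squared norm $2$ and are orthogonal to each other and to everything else. They do not affect the bounds below.

The signal equals $1$ on the columns $a_{i,e^*}$, and $23\beta/22$ on the $s_1$ public columns at which $\pi_{e^*}$ equals $\beta$. The component of its image in $\mathbb R^{23s_1}$ has all entries equal to $\sqrt{\lambda'}\beta/22$. Hence the response does not depend on $e^*$. By Proposition 1, it remains to bound $\kappa$.

**An idealized matrix.** In each null column $a_{i,e}$, temporarily delete the pattern term and rescale $\psi_{i,e}$ to unit length. Let $w=(x,z,p)$ be $2s$-sparse. Its three blocks are the coefficients on the columns $a_{i,e^*}$, on the null columns $a_{i,e}$, and on the first $23s_1$ public columns. Write $X,Z,P$ for their sums, $q=X/s_2$ and $\pi=\pi_{e^*}$. The idealized quadratic form is

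$$
\mathcal Q=\frac\gamma s(X+Z+\beta P)^2+\lambda\sum_i(x_i-q)^2+\lambda\|z\|^2+\lambda'\|p-q\pi\|^2 .
$$

*Upper bound.* By Cauchy–Schwarz, the first term is at most $\lambda(\|x\|^2+\|z\|^2+\beta^2\|p\|^2)$. Moreover,

$$\sum_i(x_i-q)^2=\|x\|^2-s_2q^2,\qquad\|p-q\pi\|^2\le1.005\|p\|^2+201q^2\|\pi\|^2 .$$

Since $201\lambda'\|\pi\|^2\le702s_1\le\lambda s_2$, the first inequality in (7) gives $\mathcal Q\le2\lambda\|w\|^2$.

*Lower bound.* We claim that

$$\mathcal Q\ge\|w\|^2+0.008\,s_1q^2. \tag{8}$$

This is clear if $q=0$, so scale to $q=1$. Adding $\mu(\|w\|_0-2s)\le0$, we get

$$
\begin{aligned}
\mathcal Q-\|w\|^2\ge{}&s_2-\frac s\gamma-2\mu s
+\sum_i\big[(\lambda-1)(x_i-1)^2+\mu\mathbf 1_{x_i\ne0}\big]\\
&+\sum_e\big[(\lambda-1)z_e^2+2z_e+\mu\mathbf 1_{z_e\ne0}\big]\\
&+\sum_l\big[\lambda'(p_l-\pi_l)^2-p_l^2+2\beta p_l+\mu\mathbf 1_{p_l\ne0}\big].
\end{aligned}
$$

Each bracket in the first sum is at least $\mu$, and each bracket in the second is nonnegative. The third sum has two kinds of terms.

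- Suppose that $\pi_l=\beta$. The bracket equals $(\lambda'-1)(p_l-\beta)^2+\beta^2+\mu\mathbf 1_{p_l\neq0}$. It is at least $\beta^2+\mu$, since $(\lambda'-1)\beta^2\ge\mu$.
- Suppose that $\pi_l=-\beta/22$. The bracket equals $\lambda'\pi_l^2+(\lambda'-1)p_l^2+2\beta\chi p_l+\mu\mathbf 1_{p_l\ne0}$. By the second inequality in (7), it is at least $\lambda'\pi_l^2$.

Each group thus contributes at least $\beta^2\chi+\mu$. The total is at least

$$s(1-1/\gamma-\mu)+s_1(\beta^2\chi-1)\ge0.008s_1,$$

which proves (8).

Let $w_0=(\mathbf 1,0,\pi)$. Then $\|w_0\|^2\le s$ and $\lambda\|w-qw_0\|^2\le\mathcal Q$, so $\|w\|^2\le2\mathcal Q/\lambda+2sq^2$. For large $s$, we have $0.008s_1\ge2c_0s$ with $c_0=10^{-5}$. Together with (8), this gives

$$\mathcal Q\ge\frac{1+c_0}{1+2c_0/\lambda}\,\|w\|^2 .$$

As $\lambda>2$, the idealized condition number is at most an absolute constant strictly below $2\lambda=4+2\sqrt2$.

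**Undoing the idealization.** Restoring the lengths of the $\psi_{i,e}$ changes the image of $w$ by at most $\sqrt\lambda\,\|z\|/s_2$. Restoring the patterns changes it by at most

$$
\frac{\sqrt{\lambda'}}{s_2}\Big\|\sum_ez_e\pi_e\Big\|\le\frac{\sqrt{\lambda's_1(1+2s\epsilon_0)}}{s_2}\,\|z\| .
$$

The total change is $\mathcal O(\sqrt{\epsilon_0+1/s})\,\|w\|$. For a sufficiently small absolute $\epsilon_0$ and all large $s$, the actual condition number is therefore at most some absolute $\kappa_1<4+2\sqrt2$. ∎

### Proof of Proposition 8

Let $n=\lfloor d/s\rfloor$. Let $f_0,\dots,f_{s-2}$ be the two players' maps in the order in which pointer chasing applies them. For orthonormal vectors $u_{i,v}$ and a small $\epsilon>0$, define

$$
a_{i,v}=u_{i,v}-\epsilon\,u_{i+1,f_i(v)}\quad(0\le i\le s-2),\qquad a_{s-1,v}=u_{s-1,v},\qquad y=u_{0,1}.
$$

Pad with orthonormal columns. Every $2k$-sparse $w$ satisfies $\big|\|Aw\|-\|w\|\big|\le\epsilon\sqrt{2k}\,\|w\|$. So $\kappa\le\kappa_0$ when $\epsilon$ is small enough.

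If $v_0=1$ and $v_{i+1}=f_i(v_i)$, then $y=\sum_i\epsilon^ia_{i,v_i}$. Order the columns so that all those of one player come first. A pass can then be simulated with two messages of $\mathcal O(B\log d)$ bits.

Because the output is only a list, we must still extract $v_{s-1}$ from it. The player who finishes the last pass sends the list together with their own map values at the listed columns. This is message number $2T$. If the list contains the support, the other player can now follow the entire path and knows $v_{s-1}$.

Counting an announcement of this value, the protocol has $2T+1$ messages. One of them can be saved. Order the columns with the owner of $f_0$ first, and prepend one pointer step whose map belongs to that same player's opponent. Equivalently, we use the pointer-chasing bound in its asymmetric form (Yehudayoff, 2020): it also holds for $q$ messages when the owner of the first map does not speak first. We therefore place the columns of the player who does *not* own $f_0$ first, and apply this form with $q=s-1$.

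If $2T\le s-2$, the protocol has at most $q$ messages and $\mathcal O(sB\log d)$ bits. This must be at least $cn/s-\mathcal O(s\log n)$, which is impossible when $B\le c\,d/(s^3\log d)$ with $c$ small enough. Hence $T\ge(s-1)/2$. ∎

## Appendix E. Proof of Corollary 9

For the first statement, take $F(x)=\|y-Ax\|^2/(2N)$. Choose $\epsilon\in(0,1/2)$ with $\frac{1+\epsilon}{1-\epsilon}\frac Mm<\kappa^\star$. Apply the Gaussian embedding bound and a union bound over supports. With probability at least $1-1/d$, assumptions (A1) and (A2) hold with constants $(1-\epsilon)m$ and $(1+\epsilon)M$.

Given such a design, each entry of $\nabla F(\bar x)$ is a centered Gaussian with variance at most $2M\sigma^2/N$. With probability at least $1-1/d$, we therefore have

$$\|\nabla_sF(\bar x)\|=\mathcal O\big(\sigma\sqrt{Ms\log d/N}\big).$$

Theorem 5 now applies.

For the second statement, let $(y_0,A_0,\bar x)$ be an instance from Theorem 6, scaled by $\sqrt m$. Draw a standard Gaussian matrix $G$ with $N$ rows and a noise vector $\varepsilon$. The pair $(Gy_0+\varepsilon,\,GA_0)$ follows the statistical model with $\Sigma=A_0^\top A_0$.

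A scanning algorithm can generate $G$ and $\varepsilon$ from its randomness and multiply each column by $G$ when it is needed. An algorithm for the statistical model thus gives one for Theorem 6 with the same $T$ and $B$. ∎
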